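\documentclass[10pt,a4paper,leqno]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\so}{\mathfrak{so}(d)}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\Pc}{\mathcal P_{2,0}}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Skew}{\operatorname{skew}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Dynamical Optimal Transport with Zero Angular Momentum:\\ From Duality to the Cost of Turning}
\author{Claude}
\date{Autonomous unpublished manuscript}
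\maketitle

\begin{abstract}
We study the least kinetic energy needed to move one mass distribution to another while the total angular momentum vanishes at all times. This is the falling cat problem for unlabelled mass, and its quotient by rotations is the Procrustes--Wasserstein problem. In every dimension we prove duality and existence of minimizers under a rank condition on the covariances. If the source is absolutely continuous, the minimizer is unique and is induced by a Brenier map followed by a linear map. In the plane we obtain an exact formula, a penalized maximum of Wasserstein angles over rotations. We also determine the sharp local Lipschitz constant of the new distance with respect to $W_2$. For a planar domain its square is the ratio of the polar moment of inertia to the torsional rigidity. For singular measures, turning through a small angle $\theta$ can cost $|\theta|^p$ for any $p\in[1/2,1)$.
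\end{abstract}

\section{Introduction}

The Benamou--Brenier formula \cite{BB} expresses the squared Wasserstein distance as the least kinetic energy of a flow between two measures. Meugang Toukam, von Renesse and Storn \cite{MRS} recently modified this formula by making rigid motions free of charge. They split each velocity field into a rigid part and its orthogonal complement, charge only the latter, and show that for centered measures the resulting value is the orientation-preserving Procrustes--Wasserstein distance
\begin{equation}\label{eq:PW}
\bar d(\mu_0,\mu_1)=\min_{Q\in SO(d)}W_2(\mu_0,Q_\#\mu_1).
\end{equation}
The orthogonal complement has a mechanical meaning. It consists of the fields with zero linear and angular momentum, which are the motions available to an isolated body that starts at rest. The distance $\bar d$ measures what such a body pays to change its shape. It does not measure what the body pays to arrive in a prescribed orientation.

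For labelled particles, reorientation at zero angular momentum is the classical falling cat problem. Its geometry was described by Guichardet \cite{Gui} and by Shapere and Wilczek \cite{SW}, and Montgomery \cite{Mont} studied the optimal motions as sub-Riemannian geodesics. In that setting a rotation through a small angle $\theta$ requires a path of length of order $|\theta|^{1/2}$, and minimizers are in general not unique \cite{MontBook}.

Several other constraints have been considered in dynamical optimal transport. Nonholonomic transport \cite{AL,KL} restricts the velocity of each particle separately. The holonomy studied in \cite{AG1,AG2} concerns the relabelling of particles by gradient velocity fields. Closest to our setting are the variance constraint of Carlen and Gangbo \cite{CG}, the covariance constraint of Burger et al.\ \cite{BEHMS}, and the affine path constraints of \cite{BCNN}. To our knowledge, the following question has not been addressed: how does a mass distribution move optimally to a prescribed target without angular momentum, and at what cost?

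\subsubsection*{Our contributions}
We denote the square root of the least energy by $\dH$ and prove the following.
\begin{enumerate}
\item \textbf{Duality and a Brenier theorem.} Under a rank condition, $\dH^2$ is the maximum of a concave functional of a skew field $E_t$, and minimizers exist. For an absolutely continuous source the minimizer is unique, with endpoint map $A^{-1}\nabla\varphi$, where $A$ is a matrix and $\varphi$ is convex (Theorem~\ref{thm:brenier}).
\item \textbf{An exact formula in the plane.} For planar measures of unit variance, let $\Theta(\alpha)$ be the Wasserstein angle between $\mu_0$ and the rotation of $\mu_1$ through $\alpha$. Then
\[
\dH=2\sin(\ell/2),\qquad \ell^2=\max_{\alpha\in\R}\bigl(\Theta(\alpha)^2-\alpha^2\bigr),
\]
and every local maximum is global (Theorem~\ref{thm:plane}).
\item \textbf{Sharp local comparison with $W_2$.} At every measure with invertible covariance, the limit superior of $\dH^2/W_2^2$ is the largest ratio of moment of inertia to torsional rigidity (Theorem~\ref{thm:torsion}). In particular, a solid body turns at a cost that is at most linear in the angle.
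\item \textbf{Intermediate exponents.} A planar snowflake loop of dimension $s\in(1,2)$ turns through $\theta$ at a cost of order $|\theta|^{1/s}$ (Proposition~\ref{prop:exp}).
\end{enumerate}

\section{A Constrained Benamou--Brenier Problem}

Let $d\ge2$, and let $\Pc(\R^d)$ be the set of centered probability measures with finite second moment. For $\mu\in\Pc(\R^d)$ we write $\Sigma_\mu$ for its covariance and $\sigma(\mu)^2\coloneqq\operatorname{tr}\Sigma_\mu$. Matrices carry the Frobenius product, and $\Skew M\coloneqq\frac12(M-M^\top)$. The inertia operator on $\so$ is
\[
\mathbb I_\mu F\coloneqq\tfrac12(F\Sigma_\mu+\Sigma_\mu F),
\qquad \ip{F}{\mathbb I_\mu F}=\int_{\R^d}|Fx|^2\dd\mu .
\]
The kernel of a nonzero skew matrix has codimension at least two. Hence $\mathbb I_\mu$ is positive definite if $\operatorname{rank}\Sigma_\mu\ge d-1$.

\subsection{Definition of the horizontal distance}

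\begin{mydef}[Horizontal distance]
For $\mu_0,\mu_1\in\Pc(\R^d)$ we set
\begin{equation}\label{eq:def}
\dH^2(\mu_0,\mu_1)\coloneqq\inf\int_0^1\!\!\int_{\R^d}|v_t|^2\dd\mu_t\dd t .
\end{equation}
The infimum runs over $W_2$-continuous curves $(\mu_t)$ from $\mu_0$ to $\mu_1$ and Borel fields $v$ of finite energy such that $\partial_t\mu+\nabla\cdot(\mu v)=0$ in distributions and, for almost every $t$,
\[
\int_{\R^d}v_t\dd\mu_t=0,\qquad \Skew\int_{\R^d}v_t(x)\,x^\top\dd\mu_t=0 .
\]
\end{mydef}

These constraints say that $v_t$ is orthogonal in $L^2(\mu_t)$ to all rigid fields. In the notation of \cite{MRS}, they read $v_t\in\mathcal R_{\mu_t}^\perp$.

\subsection{Lagrangian form and metric properties}

Write $H^1\coloneqq H^1((0,1);\R^d)$. A \emph{process} is a square-integrable random element $X$ of $H^1$, on any probability space, with $\Ex X_t=0$ for all $t$. It \emph{joins} $\mu_0$ to $\mu_1$ if $X_0\sim\mu_0$ and $X_1\sim\mu_1$. Its energy and angular momentum are
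\[
\mathcal J(X)\coloneqq\Ex\int_0^1|\dot X_t|^2\dd t,\qquad
L_t(X)\coloneqq\Skew\Ex[\dot X_tX_t^\top].
\]
The function $L(X)$ belongs to $\mathcal E\coloneqq L^2((0,1);\so)$. We call $X$ \emph{horizontal} if $L(X)=0$.

\begin{lemma}[Lagrangian form]\label{lem:lagr}
The value $\dH^2(\mu_0,\mu_1)$ is the infimum of $\mathcal J$ over horizontal processes joining $\mu_0$ to $\mu_1$.
\end{lemma}

\begin{proof}
By the superposition principle \cite[Theorem~8.2.1]{AGS}, a finite-energy solution $(\mu,v)$ of the continuity equation is represented by a random path with $X_t\sim\mu_t$ and $\dot X_t=v_t(X_t)$. This path has the same energy, linear momentum and angular momentum. Conversely, the laws of a process solve the continuity equation with $v_t(x)=\Ex[\dot X_t\mid X_t=x]$. Conditioning preserves both momenta and does not increase the energy.
\end{proof}

\begin{prop}[Metric properties]\label{prop:metric}
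The function $\dH$ is a metric on $\Pc(\R^d)$. With $W=W_2(\mu_0,\mu_1)$ it satisfies
\begin{equation}\label{eq:holder}
W^2\le\dH^2(\mu_0,\mu_1)\le\tfrac32W^2+2\pi\sigma(\mu_0)W .
\end{equation}
Moreover, $\bar d(\mu_0,\mu_1)=\min_{Q\in SO(d)}\dH(\mu_0,Q_\#\mu_1)$.
\end{prop}

\begin{proof}
The lower bound follows from $\mathcal J(X)\ge\Ex|X_1-X_0|^2$. For the upper bound, let $(Y,Y+V)$ be an optimal coupling and let $(Y',V')$ be an independent copy of $(Y,V)$. For $\lambda>0$ put $X_t\coloneqq Y+s_tV+a_tY'+b_tV'$, where
\[
s_t=t-\frac{\sin2\pi t}{2\pi},\qquad a_t=\lambda(1-\cos2\pi t),\qquad b_t=\frac{\sin 2\pi t}{2\pi\lambda}.
\]
Then $L(X)=(\dot s+a\dot b-\dot ab)\Skew\Ex[VY^\top]=0$, and
\[
\mathcal J(X)=\tfrac32W^2+2\pi^2\lambda^2\sigma(\mu_0)^2+\frac{W^2}{2\lambda^2}.
\]
The infimum over $\lambda$ gives \eqref{eq:holder}. The constraints are preserved by time reversal, affine changes of time and concatenation. This gives symmetry and the triangle inequality.

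Finally, let $Q$ be optimal in \eqref{eq:PW} and let $(Y,Z)$ be an optimal coupling of $\mu_0$ and $Q_\#\mu_1$. For each $F\in\so$, the function $s\mapsto\Ex|Y-e^{sF}Z|^2$ is minimal at $0$. Thus $\Ex[ZY^\top]$ is symmetric, and $(1-t)Y+tZ$ is horizontal with energy $\bar d^2$. Together with $\dH\ge W_2$, this proves the last claim.
\end{proof}

\begin{rmk}[Loss of compactness]
Multiply the loop $a_tY'+b_tV'$ by $\varepsilon^{-1/2}\mathbf 1_B$, where $B$ is an independent event of probability $\varepsilon$. The process stays horizontal and keeps its energy. As $\varepsilon\to0$ it converges in law to $Y+s_tV$, which in general is not horizontal. Angular momentum can therefore escape to infinity at bounded energy, and existence of minimizers does not follow from weak compactness alone.
\end{rmk}

\section{A Dual Formulation and Existence of Minimizers}

We use a skew field $E\in\mathcal E$ as a Lagrange multiplier. Define
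\[
q_E(x)\coloneqq\int_0^1\bigl(|\dot x_t|^2-2\ip{E_tx_t}{\dot x_t}\bigr)\dd t
=\int_0^1\bigl(|\dot x_t-E_tx_t|^2-|E_tx_t|^2\bigr)\dd t,\qquad x\in H^1.
\]
The first term in the last integral is the integrand that \cite{MRS} minimizes over $E$. We keep both terms and maximize over $E$. The dual functional is
\begin{equation}\label{eq:dual}
\D(E)\coloneqq\inf_X\Ex\,q_E(X)=\inf_X\bigl(\mathcal J(X)-2\ip{E}{L(X)}_{\mathcal E}\bigr),
\end{equation}
where $X$ runs over all processes joining $\mu_0$ to $\mu_1$. As an infimum of continuous affine functions, $\D$ is concave and weakly upper semicontinuous. It satisfies
\begin{equation}\label{eq:weak}
\D(0)=W_2^2(\mu_0,\mu_1),\qquad \D(E)\le\dH^2(\mu_0,\mu_1).
\end{equation}
As in \cite{MRS}, let $Q_t\in SO(d)$ solve $\dot Q=EQ$ with $Q_0=\mathrm{Id}$. In this moving frame,
\begin{equation}\label{eq:frame}
q_E(Qy)=\int_0^1\bigl(|\dot y_t|^2-|E_tQ_ty_t|^2\bigr)\dd t .
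\end{equation}

\subsection{The frozen-$E$ problem}

We also write $q_E(\cdot,\cdot)$ for the associated symmetric bilinear form. A path $x$ is an \emph{extremal} if $q_E(x,\cdot)=0$ on $H^1_0$. With $p\coloneqq\dot x-Ex$ we have
\[
q_E(x,\xi)=\int_0^1\bigl(\ip{p}{\dot\xi}+\ip{E\dot x}{\xi}\bigr)\dd t.
\]
Hence the momentum $p$ of an extremal is absolutely continuous, and
\begin{equation}\label{eq:EL}
\dot x=Ex+p,\qquad\dot p=E^2x+Ep,\qquad
q_E(x,\xi)=\ip{p_1}{\xi_1}-\ip{p_0}{\xi_0}\quad(\xi\in H^1).
\end{equation}
This linear system has integrable coefficients. An extremal therefore vanishes identically if $(x_t,p_t)=0$ at one time. We set
\[
\U\coloneqq\{E\in\mathcal E\colon q_E(\xi)>0\text{ for all }\xi\in H^1_0\setminus\{0\}\}.
\]

The next lemma adapts two known ideas. One is the reduction of linear-quadratic transport costs to Brenier's theorem \cite{HPR,CGP}. The other is the Monge--Mather shortening argument \cite[Chapter~8]{Vil}.

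\begin{lemma}[Frozen cost]\label{lem:cost}
The set $\U$ is open in $\mathcal E$, and the following hold for $E\in\U$.
\begin{enumerate}
\item The form $q_E$ has a unique minimizer $\gamma_E(x,y)$ among paths from $x$ to $y$. The map $\gamma_E\colon\R^{2d}\to H^1$ is linear and depends continuously on $E$.
\item There is an invertible matrix $A_E$ such that $c_E\coloneqq q_E\circ\gamma_E$ satisfies
\[
c_E(x,y)=c_E(x,0)+c_E(0,y)-2\ip{x}{A_Ey}.
\]
\item For each $t\in(0,1)$ there is $C_t$ such that $|x|+|y|\le C_t|\gamma_E(x,y)_t|$ whenever $\ip{x}{A_Ey}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The embedding $H^1\subset C([0,1];\R^d)$ is compact. Thus $q_E$ is a compact perturbation of the Dirichlet form, and positivity on $H^1_0$ implies coercivity there. The form depends continuously on $E$ in norm. Openness and (1) now follow from the Lax--Milgram lemma.

For (2), let $A_Ey$ be the initial momentum of $\gamma_E(0,y)$. By \eqref{eq:EL},
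\[
q_E\bigl(\gamma_E(0,y),\gamma_E(x,0)\bigr)=-\ip{x}{A_Ey},
\]
which gives the formula. If $A_Ey=0$, then $\gamma_E(0,y)$ has zero initial position and momentum, so $y=0$.

For (3), suppose that $\gamma=\gamma_E(x,y)$ vanishes at $t$ and that $\ip{x}{A_Ey}\ge0$. Put $\gamma'=\gamma\mathbf 1_{[0,t]}$ and $\gamma''=\gamma\mathbf 1_{[t,1]}$. Then
\[
c_E(x,y)=q_E(\gamma')+q_E(\gamma'')\ge c_E(x,0)+c_E(0,y)\ge c_E(x,y).
\]
So $\gamma'$ and $\gamma''$ are minimizers, hence extremals. Each vanishes on an interval, and therefore $x=y=0$. The estimate follows by compactness of the set of unit vectors in the closed cone $\{\ip{x}{A_Ey}\ge0\}$.
\end{proof}

By linearity, $\gamma_E(X_0,X_1)$ is centered whenever its endpoints are. Consequently,
\begin{equation}\label{eq:static}
\D(E)=\min_{\pi\in\Pi(\mu_0,\mu_1)}\int c_E\dd\pi\qquad\text{for }E\in\U,
\end{equation}
where $\Pi(\mu_0,\mu_1)$ is the set of couplings. The minimizers in \eqref{eq:dual} are exactly the processes $\gamma_E(X_0,X_1)$ whose endpoint law is optimal in \eqref{eq:static}.

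\begin{assumption}[Rank condition]\label{ass:rank}
The matrix $\Sigma_{\mu_0}$ is invertible and $\operatorname{rank}\Sigma_{\mu_1}\ge d-1$.
\end{assumption}

The next step has no analogue for labelled particles. Since the coupling is free, the dual problem excludes all multipliers with conjugate points.

\begin{lemma}[Dual attainment without conjugate points]\label{lem:attain}
Under Assumption~\ref{ass:rank}, we have $\D=-\infty$ outside $\U$, and $\D$ attains its maximum.
\end{lemma}

\begin{proof}
Let $X_0\sim\mu_0$ and $X_1\sim\mu_1$ be independent, and let $X$ be their linear interpolation.

\emph{Step 1 (The effective domain).} For $\xi\in H^1_0$ and a centered square-integrable scalar $Z$, the process $X-sZ\xi$ joins $\mu_0$ to $\mu_1$, and
\begin{equation}\label{eq:perturb}
\Ex\,q_E(X-sZ\xi)=\Ex\,q_E(X)-2s\,\Ex[Zq_E(\xi,X)]+s^2q_E(\xi)\,\Ex Z^2 .
\end{equation}
Let $E\notin\U$. If $q_E(\xi)<0$ for some $\xi\in H^1_0$, then \eqref{eq:perturb} tends to $-\infty$ as $s\to\infty$, for any $Z\ne0$. Otherwise $q_E\ge0$ on $H^1_0$ and $q_E(\xi)=0$ for some $\xi\neq0$. By the Cauchy--Schwarz inequality $\xi$ is an extremal, and its initial momentum $p_0$ is nonzero. Choose
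\[
Z\coloneqq q_E(\xi,X)=\ip{p_1}{X_1}-\ip{p_0}{X_0}.
\]
Independence gives $\Ex Z^2\ge\ip{p_0}{\Sigma_{\mu_0}p_0}>0$, and again \eqref{eq:perturb} tends to $-\infty$.

\emph{Step 2 (Coercivity).} Choose $c>0$ with $\mathbb I_{\mu_0},\mathbb I_{\mu_1}\ge c$. Then $\Ex|FRX_i|^2\ge c|F|^2$ for all $F\in\so$ and $R\in SO(d)$, because $R^\top FR$ is skew. Applying \eqref{eq:frame} to $y_t=(1-t)X_0+tQ_1^\top X_1$ yields
\[
\D(E)\le\sigma(\mu_0)^2+\sigma(\mu_1)^2-\tfrac c2\|E\|_{\mathcal E}^2 .
\]
Weak upper semicontinuity now gives a maximizer.
\end{proof}

\subsection{Duality and a Brenier theorem}

\begin{thm}[Existence, uniqueness and structure of minimizers]\label{thm:brenier}
Let $\mu_0,\mu_1\in\Pc(\R^d)$ satisfy Assumption~\ref{ass:rank}. Then the infimum in \eqref{eq:def} is attained, and
\[
\dH^2(\mu_0,\mu_1)=\max_{E\in\U}\D(E).
\]
For any maximizer $E$, and with $A=A_E$, the following hold.
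\begin{enumerate}
\item A horizontal process $X$ joining $\mu_0$ to $\mu_1$ is optimal if and only if $X=\gamma_E(X_0,X_1)$ and $(X_0,AX_1)$ is a $W_2$-optimal coupling of $\mu_0$ and $A_\#\mu_1$.
\item If $\mu_0$ is absolutely continuous, the minimizer in \eqref{eq:def} is unique, and
\[
X_1=A^{-1}\nabla\varphi(X_0)\qquad\text{for a convex function }\varphi .
\]
In this case $\mu_t$ is absolutely continuous for $t<1$, and $E$ and the particle paths are real analytic in time.
\end{enumerate}
\end{thm}

\begin{proof}
Let $E$ maximize $\D$. By Lemma~\ref{lem:attain} and $\D(0)\ge0$, it lies in $\U$.

\emph{Step 1 (A horizontal minimizer of the frozen problem).} For $E'\in\U$ and $(X_0,X_1)\sim\pi$, put
\[
\Lambda(E',\pi)\coloneqq L\bigl(\gamma_{E'}(X_0,X_1)\bigr)\in\mathcal E .
\]
Both $\Lambda(E',\pi)$ and $\int c_{E'}\dd\pi$ are affine functions of the matrix $\int xy^\top\dd\pi$, with coefficients continuous in $E'$. This matrix depends continuously on $\pi$ in the narrowly compact set $\Pi(\mu_0,\mu_1)$. Let $\Pi^\star$ be the set of $c_E$-optimal plans. Then $\Lambda(E,\Pi^\star)$ is compact and convex.

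Fix $F\in\mathcal E$. For small $s>0$ we have $E+sF\in\U$. Let $\pi_s$ be optimal for $c_{E+sF}$, and let $X^s$ be the corresponding process. Then
\[
\D(E)\ge\D(E+sF)=\Ex\,q_E(X^s)-2s\ip{F}{L(X^s)}_{\mathcal E}\ge\D(E)-2s\ip{F}{L(X^s)}_{\mathcal E}.
\]
Thus $\ip{F}{\Lambda(E+sF,\pi_s)}_{\mathcal E}\ge0$. Any limit point $\pi$ of $\pi_s$ as $s\downarrow0$ belongs to $\Pi^\star$ and satisfies $\ip{F}{\Lambda(E,\pi)}_{\mathcal E}\ge0$. As $F$ is arbitrary, the separation theorem gives $0\in\Lambda(E,\Pi^\star)$.

\emph{Step 2 (Duality).} Step 1 provides a horizontal process with $\mathcal J(X)=\Ex\,q_E(X)=\D(E)$. By \eqref{eq:weak} and Lemma~\ref{lem:lagr}, it is optimal and $\dH^2=\D(E)$. Any other horizontal process is optimal exactly when it attains the infimum in \eqref{eq:dual}. This is (1), by \eqref{eq:static} and Lemma~\ref{lem:cost}(2).

\emph{Step 3 (Uniqueness).} Let $\mu_0$ be absolutely continuous. By Brenier's theorem \cite{Bre}, \cite[Theorem~9.4]{Vil}, the optimal coupling of $\mu_0$ and $A_\#\mu_1$ is unique and is induced by the gradient of a convex function. Since $A$ is invertible, (1) determines the law of an optimal process. Every minimizer $(\mu,v)$ lifts to an optimal process with $\dot X_t=v_t(X_t)$. So $\mu$ is unique, and $v$ is unique almost everywhere.

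\emph{Step 4 (Regularity).} Any two points of the support of the optimal plan satisfy $\ip{x-x'}{A(y-y')}\ge0$. By Lemma~\ref{lem:cost}(3), $X_0$ is a Lipschitz function of $X_t$ for $0<t<1$. Lipschitz maps preserve Lebesgue null sets, so $\mu_t$ is absolutely continuous. In particular, $\mathbb I_{\mu_t}$ is invertible for all $t\in[0,1]$. With $P=\dot X-EX$, horizontality reads
\[
\mathbb I_{\mu_t}E_t=-\Skew\Ex[P_tX_t^\top].
\]
Hence $E_t$ agrees almost everywhere with a rational function of the covariance matrix of $(X_t,P_t)$, with no pole along the trajectory. By \eqref{eq:EL}, this covariance solves an analytic autonomous differential equation. Therefore $E$ is analytic, and so are the solutions of \eqref{eq:EL}.
\end{proof}

\section{Study of the Planar Problem}

In the plane the dual problem reduces to one real variable, and no rank condition is needed. Let $J$ be the rotation through $\pi/2$ and put $R_\alpha\coloneqq e^{\alpha J}$. Let $\mu_0,\mu_1\in\Pc(\R^2)$ have $\sigma_i\coloneqq\sigma(\mu_i)>0$. The excluded case is trivial, since dilations are horizontal and so $\dH(\delta_0,\mu)=\sigma(\mu)$. We define the \emph{Wasserstein angle} $\Theta(\alpha)$ by
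\[
W_2^2\bigl(\mu_0,(R_\alpha)_\#\mu_1\bigr)=\sigma_0^2+\sigma_1^2-2\sigma_0\sigma_1\cos\Theta(\alpha).
\]
It is the least angle in $L^2$ between $X_0$ and $R_\alpha X_1$ over all couplings. The independent coupling shows that $\Theta(\alpha)\in[0,\pi/2]$.

\subsection{Dynamic--static equivalence}

\begin{thm}[Planar formula]\label{thm:plane}
Let $f(\alpha)\coloneqq\Theta(\alpha)^2-\alpha^2$ and $\ell\coloneqq(\max_\R f)^{1/2}$. Then
\begin{equation}\label{eq:plane}
\dH^2(\mu_0,\mu_1)=\sigma_0^2+\sigma_1^2-2\sigma_0\sigma_1\cos\ell ,
\end{equation}
and the infimum in \eqref{eq:def} is attained. Every local maximizer $\alpha$ of $f$ is global. If $\mu_0$ is absolutely continuous, the optimal endpoint map is $R_{-\alpha}\nabla\varphi$, where $\nabla\varphi$ is the Brenier map from $\mu_0$ to $(R_\alpha)_\#\mu_1$.
\end{thm}

For comparison, $\bar d^2$ is given by \eqref{eq:plane} with $\min\Theta$ in place of $\ell$. The curves in Step 3 below are the known sub-Riemannian geodesics of the Hopf fibration \cite{Mont,CMV}. Suprema over a vertical multiplier also appear in Li's formulas for step-two groups \cite{Li}. The additional point here is that the optimization over couplings commutes with the one over $\alpha$.

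\begin{proof}
We regard processes as curves in the Hilbert space of square-integrable random vectors, with product $(Y,Z)\coloneqq\Ex\ip YZ$. Horizontality means $(JX_t,\dot X_t)=0$. It is preserved under multiplication by a scalar function of time.

\emph{Step 1 (Lower bound).} Let $X$ be a horizontal process joining $\mu_0$ to $\mu_1$, and put $r_t=\|X_t\|$. If $r$ vanishes somewhere, then $\mathcal J(X)\ge(\sigma_0+\sigma_1)^2$. Otherwise $U=X/r$ is a horizontal curve on the unit sphere. Let $s_t$ be its arclength and put $m=s_1$. If $m>0$, then $\dot U\perp JU$ shows that the curve $R_{\alpha s_t/m}U_t$ has length $(m^2+\alpha^2)^{1/2}$. It joins $U_0$ to $R_\alpha U_1$, so
\begin{equation}\label{eq:lengthbound}
f(\alpha)\le m^2\qquad\text{for all }\alpha\in\R .
\end{equation}
For $m=0$ the same follows from the curve $R_{\alpha t}U_0$. Thus $m\ge\ell$.

The plane curve with polar coordinates $(r_t,s_t)$ has the same speed as $X$. Its squared length is at least $\sigma_0^2+\sigma_1^2-2\sigma_0\sigma_1\cos\min\{m,\pi\}$. This proves ``$\ge$'' in \eqref{eq:plane}.

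\emph{Step 2 (Choice of a coupling).} Let $\alpha$ be a local maximizer of $f$, and put $\beta=\Theta(\alpha)$. We have $f=\min_\pi f_\pi$, where
\[
f_\pi(a)\coloneqq\arccos^2\Bigl(\frac1{\sigma_0\sigma_1}\int\ip{x}{R_ay}\dd\pi\Bigr)-a^2 .
\]
The function $\arccos^2$ is $C^1$ on $(-1,1]$. If $\pi_s$ is optimal at $\alpha+s$ and $|s|$ is small, then
\[
f_{\pi_s}(\alpha+s)=f(\alpha+s)\le f(\alpha)\le f_{\pi_s}(\alpha).
\]
Let $s\to0^\pm$ along subsequences. The mean value theorem gives plans $\pi^\pm$, optimal at $\alpha$, with $f'_{\pi^+}(\alpha)\le0\le f'_{\pi^-}(\alpha)$. For $(X_0,X_1)\sim\pi$ put $Y=X_0/\sigma_0$ and $Z=R_\alpha X_1/\sigma_1$. On the plans optimal at $\alpha$, the derivative
\[
f_\pi'(\alpha)=\frac{2\beta}{\sin\beta}(JY,Z)-2\alpha
\]
is affine in $\pi$. Here $\beta/\sin\beta$ is read as $1$ when $\beta=0$. A convex combination of $\pi^+$ and $\pi^-$ therefore satisfies
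\begin{equation}\label{eq:crit}
(Y,Z)=\cos\beta,\qquad\frac{\beta}{\sin\beta}(JY,Z)=\alpha .
\end{equation}

\emph{Step 3 (Upper bound).} For this coupling, define
\[
G_t\coloneqq\frac{\sin((1-t)\beta)\,Y+\sin(t\beta)\,Z}{\sin\beta},\qquad U_t\coloneqq R_{-\alpha t}G_t,
\]
with $G_t=Y$ if $\beta=0$. The curve $G$ lies on the unit sphere and has speed $\beta$. By \eqref{eq:crit}, it satisfies $(JG_t,\dot G_t)=\alpha$. Since $\dot U=R_{-\alpha t}(\dot G-\alpha JG)$, we obtain
\[
(JU,\dot U)=0,\qquad\|\dot U\|^2=\beta^2-\alpha^2=f(\alpha).
\]
Thus $U$ is a horizontal curve on the unit sphere from $X_0/\sigma_0$ to $X_1/\sigma_1$. Applying \eqref{eq:lengthbound} to it gives $\max f\le f(\alpha)$. So $\alpha$ is a global maximizer, and $U$ has speed $\ell$.

Let $(r_t,\ell\tau_t)$ be the polar coordinates of the constant-speed segment from $(\sigma_0,0)$ to $(\sigma_1,\ell)$, with $\tau_t=t$ if $\ell=0$. The process $r_tU_{\tau_t}$ is horizontal, and its energy is the right-hand side of \eqref{eq:plane}. A maximizer of $f$ exists because $\Theta$ is continuous and bounded. This proves \eqref{eq:plane} and attainment. The last assertion follows from this construction and the uniqueness in Theorem~\ref{thm:brenier}.
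\end{proof}

\subsection{Needles and Gaussian distributions}

\begin{corollary}[Sharp global bound]
With $\Theta_0=\Theta(0)$ we have
\[
\Theta_0^2\le\ell^2\le\Theta_0(\pi-\Theta_0).
\]
If $\mu_0$ is supported on a line and $\mu_1=(R_\theta)_\#\mu_0$ with $0\le\theta\le\pi/2$, then $\Theta_0=\theta$ and $\ell^2=\theta(\pi-\theta)$.
\end{corollary}

\begin{proof}
The lower bound is $f(0)\le\ell^2$. The triangle inequality for angles gives $\Theta(\alpha)\le\min\{\Theta_0+|\alpha|,\pi/2\}$. The resulting bound on $f$ is largest at $|\alpha|=\pi/2-\Theta_0$. For a measure on a line, $\Theta(\alpha)=\theta+\alpha$ on $[0,\pi/2-\theta]$, so equality holds.
\end{proof}

For labelled particles, the corresponding squared length along a Hopf fibre is $\theta(2\pi-\theta)$ \cite{BW}. The freedom to relabel thus replaces $2\pi$ by $\pi$ even for the most expensive shape.

\begin{corollary}[Gaussian distributions]
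In every dimension,
\[
\dH(\mu_0,\mu_1)\ge\dH\bigl(\mathcal N(0,\Sigma_{\mu_0}),\mathcal N(0,\Sigma_{\mu_1})\bigr).
\]
For planar Gaussians with covariance eigenvalues $a_i\ge b_i$, where the major axis of $\mu_1$ is that of $\mu_0$ rotated through $\theta$, formula \eqref{eq:plane} holds with
\[
\cos^2\Theta(\alpha)=\frac{(\sqrt{a_0a_1}+\sqrt{b_0b_1})^2-(a_0-b_0)(a_1-b_1)\sin^2(\theta+\alpha)}{(a_0+b_0)(a_1+b_1)} .
\]
\end{corollary}

\begin{proof}
As for Gelbrich's bound \cite{Gel}, replace a process by the centered Gaussian element of $H^1$ with the same covariance operator. This preserves $\mathcal J$ and $L$. The second claim follows from the Bures--Wasserstein formula
\[
W_2^2=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}
\]
(see \cite{Gel}) and the identity $(\operatorname{tr}M^{1/2})^2=\operatorname{tr}M+2\sqrt{\det M}$ for positive semidefinite $2\times2$ matrices.
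\end{proof}

\section{The Cost of a Small Rotation}

We return to arbitrary $d$ and fix $\mu\in\Pc(\R^d)$ with invertible covariance. On $\so$ we consider the quadratic forms
\[
I(F)\coloneqq\int|Fx|^2\dd\mu,\qquad
T(F)\coloneqq\inf_{\varphi\in C_c^\infty(\R^d)}\int|Fx-\nabla\varphi|^2\dd\mu,\qquad S\coloneqq I-T,
\]
with associated symmetric operators $\mathbb I,\mathbb T,\mathbb S$. Thus $S(F)$ is the squared norm of the projection of $Fx$ onto $\operatorname{Tan}_\mu$, the closure of the gradients in $L^2(\mu)$. If $\mu$ is uniform on a bounded simply connected Lipschitz domain $\Omega\subset\R^2$, then $|\Omega|\,T(J)$ is Saint-Venant's torsional rigidity of $\Omega$ \cite{DW}. We use the same name for $T$ in general.

\begin{lemma}[Speed of a rotation]\label{lem:speed}
As $F,G\to0$ in $\so$,
\[
W_2(e^G_\#\mu,e^F_\#\mu)=S(F-G)^{1/2}+o(|F|+|G|).
\]
\end{lemma}

\begin{proof}
Let $w$ be the projection of $Fx$ onto $\operatorname{Tan}_\mu$. The curve $e^{tF}_\#\mu$ solves the continuity equation with the tangent field $e^{tF}w(e^{-tF}x)$. The norm of a tangent velocity field equals the metric derivative at almost every time \cite[Proposition~8.4.5]{AGS}. By rotation invariance, it follows that
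\[
s^{-1}W_2(\mu,e^{sF}_\#\mu)\to S(F)^{1/2}\qquad\text{as }s\downarrow0.
\]
These functions of $F$ are uniformly Lipschitz, so the convergence is uniform for $|F|=1$. It remains to use $e^{-G}e^F=e^{F-G}+O(|F|^2+|G|^2)$.
\end{proof}

\begin{lemma}[Expansion of the dual functional]\label{lem:expand}
Let $\D$ be the dual functional of $(\mu,\nu)$, where $\nu\in\Pc(\R^d)$. Put $\bar E=\int_0^1E_t\dd t$ and $\varepsilon=W_2(\mu,\nu)+\|E\|_{\mathcal E}$. Then, as $\varepsilon\to0$,
\[
\D(E)=W_2^2(e^{\bar E}_\#\mu,\nu)-\int_0^1I(E_t)\dd t+O(\varepsilon^3),
\]
with a constant depending only on $\sigma=\sigma(\mu)$.
\end{lemma}

\begin{proof}
In \eqref{eq:dual} write $X=QY$ and $a^2=\mathcal J(Y)$. The process $Y$ joins $\mu$ to $(Q_1^\top)_\#\nu$. The least possible value of $a$ is therefore $W_2((Q_1)_\#\mu,\nu)\le(1+\sigma)\varepsilon$. Since $\|Q_tY_t-Y_0\|_{L^2}\le a+\sigma\varepsilon$, we have for $\varepsilon\le1$
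\[
\Bigl|\Ex\int_0^1|E_tQ_tY_t|^2\dd t-\int_0^1I(E_t)\dd t\Bigr|
\le\varepsilon^2(a+\sigma\varepsilon)(2\sigma+a+\sigma\varepsilon)\le C(\varepsilon^3+\varepsilon a^2).
\]
By \eqref{eq:frame}, the quantity $\Ex\,q_E(X)+\int_0^1I(E_t)\dd t$ lies between $(1-C\varepsilon)a^2-C\varepsilon^3$ and $(1+C\varepsilon)a^2+C\varepsilon^3$. Taking the infimum proves the claim with $Q_1$ in place of $e^{\bar E}$. Both matrices are within $\varepsilon^2$ of $\mathrm{Id}+\bar E$ in operator norm, so exchanging them costs $O(\varepsilon^3)$.
\end{proof}

\begin{thm}[Sharp local comparison]\label{thm:torsion}
Let $\mu\in\Pc(\R^d)$ have invertible covariance. As $\nu\to\mu$ in $\Pc(\R^d)\setminus\{\mu\}$,
\begin{equation}\label{eq:ratio}
\limsup_{\nu\to\mu}\frac{\dH^2(\mu,\nu)}{W_2^2(\mu,\nu)}=\max_{F\in\so\setminus\{0\}}\frac{I(F)}{T(F)}\in[1,\infty].
\end{equation}
If $\mathbb T$ is invertible, then for every $F\in\so$,
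\begin{equation}\label{eq:turn}
\lim_{\theta\to0}\theta^{-2}\,\dH^2(\mu,e^{\theta F}_\#\mu)=\ip{F}{(\mathbb I\,\mathbb T^{-1}\mathbb I-\mathbb I)F}.
\end{equation}
\end{thm}

\begin{proof}
Let $\kappa\coloneqq\max S/I\in[0,1]$, so that the right-hand side of \eqref{eq:ratio} is $(1-\kappa)^{-1}$.

\emph{Step 1 (Lower bounds).} Take $\nu=e^{\theta F}_\#\mu$ and the constant multiplier $E=\theta G$. By \eqref{eq:weak} and Lemmas~\ref{lem:speed} and~\ref{lem:expand},
\begin{equation}\label{eq:liminf}
\liminf_{\theta\to0}\theta^{-2}\dH^2(\mu,e^{\theta F}_\#\mu)\ge\sup_{G\in\so}\bigl(S(F-G)-I(G)\bigr).
\end{equation}
If $\kappa>0$, choose $F$ with $I(F)=1$ and $S(F)=\kappa$, and take $G=-sF$. The supremum is at least
\[
\sup_{s\in\R}\bigl(\kappa(1+s)^2-s^2\bigr)=\frac{\kappa}{1-\kappa},
\]
while $\theta^{-2}W_2^2(\mu,\nu)\to\kappa$. This proves ``$\ge$'' in \eqref{eq:ratio}. For $\kappa=0$ it follows from $\dH\ge W_2$.

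\emph{Step 2 (Localization of the multiplier).} Assume $\kappa<1$ and fix $k\in(\kappa,1)$. Put $W=W_2(\mu,\nu)>0$ and $b^2=\int_0^1I(E_t)\dd t$. Then $b$ is an equivalent norm on $\mathcal E$, and $I(\bar E)\le b^2$. For small $b$, Lemma~\ref{lem:speed} gives $W_2(e^{\bar E}_\#\mu,\nu)\le W+\sqrt k\,b$. By Lemma~\ref{lem:expand}, for small $W+b$,
\begin{equation}\label{eq:Dbound}
\D(E)\le(W+\sqrt k\,b)^2-b^2+C(W+b)^3 .
\end{equation}
Fix $M>0$ with $(1+\sqrt kM)^2<M^2$. For small $W$, \eqref{eq:Dbound} shows that $\D<0$ on the sphere $b=MW$. Since $\D(0)\ge0$ and $\D$ is concave, it is also negative outside this sphere. Its maximizers therefore satisfy $b\le MW$.

\emph{Step 3 (Upper bounds).} For small $W$ the covariance of $\nu$ is invertible, so Theorem~\ref{thm:brenier} applies. Maximizing \eqref{eq:Dbound} over $b\le MW$ gives
\[
\dH^2(\mu,\nu)\le\frac{W^2}{1-k}+O(W^3).
\]
Letting $W\to0$ and then $k\downarrow\kappa$ proves \eqref{eq:ratio}.

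For $\nu=e^{\theta F}_\#\mu\neq\mu$, a maximizer has norm $O(|\theta|)$ by Step 2. The two lemmas then give
\[
\dH^2(\mu,\nu)\le S(\theta F-\bar E)-I(\bar E)+o(\theta^2).
\]
Hence the limit in \eqref{eq:liminf} exists and equals the supremum there. Finally,
\[
S(F-G)-I(G)=S(F)-2\ip{\mathbb SF}{G}-T(G)
\]
has maximum $\ip{F}{(\mathbb S+\mathbb S\mathbb T^{-1}\mathbb S)F}$. Substituting $\mathbb S=\mathbb I-\mathbb T$ yields \eqref{eq:turn}.
\end{proof}

\begin{rmk}[Solid bodies]
Suppose that $\mu\ge c\,\mathbf 1_B\dd x$ for some $c>0$ and some ball $B$ with center $x_0$. The field $F(x-x_0)$ is orthogonal to all gradients in $L^2(B)$. Thus $T(F)\ge c\int_B|F(x-x_0)|^2\dd x$, and $\mathbb T$ is invertible. In the plane, with $I=I(J)$ and $T=T(J)$, we obtain
\[
W_2^2\bigl(\mu,(R_\theta)_\#\mu\bigr)=(I-T)\theta^2+o(\theta^2),\qquad
\dH^2\bigl(\mu,(R_\theta)_\#\mu\bigr)=\frac IT(I-T)\theta^2+o(\theta^2).
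\]
Physically, the body cancels the angular momentum of its turning outline by an internal circulation that leaves its density unchanged.
\end{rmk}

\section{Discussion: What Happens without Torsional Rigidity?}

If $\mathbb T$ is singular, Theorem~\ref{thm:torsion} excludes a local Lipschitz comparison with $W_2$, while \eqref{eq:holder} still gives the exponent $1/2$. The following planar examples show that all exponents in between occur. We write $\asymp$ for equality up to positive constant factors.

\begin{prop}[Turning exponents]\label{prop:exp}
Let $\mu\in\Pc(\R^2)$. The following hold as $\theta\to0$.
\begin{enumerate}
\item If $\mu\ne\delta_0$ has finite support, then $\dH(\mu,(R_\theta)_\#\mu)\asymp|\theta|^{1/2}$.
\item Let $1<s<2$, and let $\zeta\colon\R/\mathbb Z\to\R^2$ satisfy $|\zeta(u)-\zeta(u')|\asymp\operatorname{dist}(u,u')^{1/s}$. If $\mu$ is the image of Lebesgue measure under $\zeta$, then $\dH(\mu,(R_\theta)_\#\mu)\asymp|\theta|^{1/s}$.
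\end{enumerate}
\end{prop}

Closed curves of von Koch type provide such a map $\zeta$ for every $s\in(1,2)$. The classical snowflake has turning exponent $\log3/\log4$.

\begin{proof}
Normalize $\sigma(\mu)=1$. Let $\vartheta(\beta)$ be the Wasserstein angle between $\mu$ and $(R_\beta)_\#\mu$, and put $\delta(\beta)\coloneqq\beta^2-\vartheta(\beta)^2\ge0$. Theorem~\ref{thm:plane}, with $\beta=\alpha+\theta$, gives
\begin{equation}\label{eq:legendre}
\dH^2\bigl(\mu,(R_\theta)_\#\mu\bigr)\asymp\ell^2=\max_\beta\bigl(2\beta\theta-\delta(\beta)\bigr)-\theta^2 ,
\end{equation}
and every local maximum is global. The function $\arccos^2$ is bi-Lipschitz on $[0,1]$. For $|\beta|\le\pi/2$ we therefore have
\begin{equation}\label{eq:deficit}
\delta(\beta)\asymp\cos\vartheta(\beta)-\cos\beta
=\max_{Y,Z\sim\mu}\Bigl(\sin\beta\;\Ex\ip{Y}{JZ}-\tfrac12\cos\beta\;\Ex|Y-Z|^2\Bigr).
\end{equation}

\emph{(1) Finite support.} On a finite set, $|\ip y{Jz}|\le C|y-z|^2$. By \eqref{eq:deficit}, $\delta$ vanishes near $0$. Then \eqref{eq:legendre} gives $\ell^2\ge c|\theta|$, and \eqref{eq:holder} gives the converse bound.

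\emph{(2) Snowflake loops.} Since $2/s>1$, Young's theorem \cite{You} shows that the Riemann--Stieltjes integral $\Phi(u)\coloneqq\int_0^u\ip{\zeta}{J\dd\zeta}$ exists and satisfies
\[
\bigl|\Phi(u')-\Phi(u)-\ip{\zeta(u)}{J\zeta(u')}\bigr|\le C|u'-u|^{2/s}.
\]
The number $a\coloneqq\Phi(1)$ is, up to sign, twice the area enclosed by the Jordan curve $\zeta$. To see this, note that the winding numbers of consecutive dyadic inscribed polygons differ by $O(2^{n(1-2/s)})$ in $L^1(\R^2)$. They thus converge in $L^1$, and off the curve, which is a null set, they converge to the winding number of $\zeta$. In particular, $a\ne0$.

Every self-coupling of $\mu$ has the form $(Y,Z)=(\zeta(U),\zeta(U+\Delta))$, where $|\Delta|\le1/2$ and both $U$ and $U+\Delta$ are uniform modulo $1$. The function $\Phi(u)-au$ is periodic. Hence
\[
\Ex\ip Y{JZ}=a\,\Ex\Delta+O\bigl(\Ex|\Delta|^{2/s}\bigr),\qquad\Ex|Y-Z|^2\asymp\Ex|\Delta|^{2/s}.
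\]
For small $\beta$, the expression maximized in \eqref{eq:deficit} therefore lies between
\[
\Ex\bigl[a\Delta\sin\beta-C|\Delta|^{2/s}\bigr]\qquad\text{and}\qquad\Ex\bigl[a\Delta\sin\beta-c|\Delta|^{2/s}\bigr].
\]
Constant shifts $\Delta$ are admissible, so $\delta(\beta)\asymp|\beta|^{2/(2-s)}$ on some interval $[-\beta_0,\beta_0]$. For small $\theta$, the maximum of $2\beta\theta-\delta(\beta)$ on this interval is interior, hence global, and it is of order $|\theta|^{2/s}$. This dominates $\theta^2$, and \eqref{eq:legendre} concludes the proof.
\end{proof}

\paragraph{Conclusion.} Leaving the orientation free, as in \cite{MRS}, leads to a nonconvex minimization over skew fields. Prescribing it, and forbidding angular momentum, leads to a concave maximization over the same fields and to a unique optimal motion from an absolutely continuous source. Two questions remain for $d\ge3$. We have no scalar formula comparable to \eqref{eq:plane}, and we have not treated existence of minimizers when Assumption~\ref{ass:rank} fails for both orderings of the endpoints.

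\end{document}
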